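\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\EE}{\mathbb E}
\newcommand{\Sym}{\operatorname{Sym}}\newcommand{\ev}{\operatorname{ev}}
\newcommand{\dist}{\operatorname{dist}}\newcommand{\res}{\operatorname{res}}
\newcommand{\Ext}{\operatorname{Ext}}\newcommand{\Nat}{\operatorname{Nat}}
\newcommand{\Err}{\operatorname{Err}}\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\FF}{\mathcal F}\newcommand{\Fall}{\mathcal F_{\mathrm{all}}}
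\newcommand{\cX}{\mathcal X}\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cP}{\mathcal P}\newcommand{\cW}{\mathcal W}
\newcommand{\fS}{\mathfrak S}\newcommand{\eps}{\varepsilon}

\title{Bounded and continuous classes in information cohomology:\\ injectivity and uniform stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Boolean structure of $n\ge2$ finite random variables, each with at least two values, we study information cohomology with coefficients in the bounded, the bounded Borel, or the continuous functions on the closed simplex of laws. We prove that it injects, in every degree, into the cohomology with arbitrary functions as coefficients, and that it vanishes in degrees $2\le k\le n-1$. A cochain of the reduced complex that satisfies the cocycle equation up to $\eps$ lies within $C\eps$ of a cocycle. When the alphabets have equal size, $C$ depends only on $n$; in general it also depends on the ratio of the logarithms of their sizes. In degree $n$, one explicit finite identity decides whether a bounded function is a sum of averaged functions of conditional laws and functions of marginals. The defect in this identity is comparable to the distance from such sums. On alphabets of size $q$, a nonzero class of an $m$-th moment of self-information has norm of order $(\log q)^m$. The main tool is a chain homotopy built from tilings of a measure by pieces of equal mass.
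\end{abstract}

\section{Introduction}\label{sec:intro}

Baudot--Bennequin \cite{BB} and Vigneaux \cite{V} defined the information cohomology $H^k(S,G)$ of a structure $S$ of observables with coefficients in a module $G$ of functions of the law. The regularity of these functions matters. In degree one the cocycle equation is the chain rule: its measurable solutions are the multiples of Shannon entropy, but it has many others. For the Boolean structure of $n$ variables, Lazovskiy, Kazantsev and Stasenko \cite{LKS} considered classes of degree $n$ given by moments of self-information, and showed that they stay nonzero when coboundaries of arbitrary functions are admitted. Their proof depends on the analytic form of the moments. We ask whether the same holds for \emph{every} bounded or continuous class, and whether it holds with estimates that survive as the alphabets grow.

Let $X_1,\dots,X_n$ take values in finite sets $\cX_i$ of sizes $q_i\ge2$, let $S$ be their Boolean structure, and put
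\[
L=\lceil\log q_{\max}/\log q_{\min}\rceil .
\]
Thus $L=1$ for alphabets of equal size. Let $\Fall\supset\FF_b\supset\FF_{bm}\supset\FF_c$ be the modules of arbitrary, bounded, bounded Borel and continuous real functions on the closed simplices of laws. Cochains are taken in the reduced complex $\tilde C^\bullet$ of Section~\ref{sec:facts}, which lives in degrees $0,\dots,n$. Norms of functions and cochains are supremum norms.

\begin{Theorem}\label{thm:A}
Let $n\ge2$ and let $G$ be one of $\FF_b,\FF_{bm},\FF_c$.
\begin{enumerate}[label=(\alph*)]
\item The map $H^k(S,G)\to H^k(S,\Fall)$ is injective for every $k\ge0$.
\item $H^1(S,G)$ is spanned by Shannon entropy, and $H^k(S,G)=0$ for $2\le k\le n-1$.
\item There is a constant $C=C(n,L)$ with the following property. If $1\le k\le n-1$ and $u\in\tilde C^k(\Fall)$ has bounded coboundary, then some cocycle $v\in\tilde C^k(\Fall)$ satisfies
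\[
\|u-v\|\le C\,\|\delta u\| .
\]
If $u$ is Borel, or continuous, then $v$ can be chosen with the same property.
\end{enumerate}
\end{Theorem}

The dependence of $C$ on $L$ cannot be removed (Proposition~\ref{prop:sharp}). In the top degree the result concerns decompositions
\begin{equation}\label{eq:dec}
f(P)=\sum_{i=1}^n\ \sum_{a:\,P_i(a)>0}P_i(a)\,\varphi_i\big(P|_{X_i=a}\big)+\sum_{i=1}^n\psi_i\big(P_{[n]\setminus i}\big).
\end{equation}
Call $f$ \emph{local}, and write $f\in\Loc$, if \eqref{eq:dec} holds on all laws for some functions $\varphi_i,\psi_i$, on which nothing is assumed. To test for locality, take $2n$ variables $X_i^0,X_i^1$ with values in $\cX_i$ and with an arbitrary joint law. For $\epsilon\in\{0,1\}^n$ let $f(X^\epsilon)$ be the value of $f$ on the law of $X^\epsilon=(X_1^{\epsilon_1},\dots,X_n^{\epsilon_n})$, regarded as a function of the joint law. Let $b_i^0,b_i^1$ be the operators of averaged conditioning on $X_i^0,X_i^1$, and put
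\begin{equation}\label{eq:box}
\square f=\prod_{i=1}^n(1-b_i^0)(1-b_i^1)\sum_{\epsilon\in\{0,1\}^n}(-1)^{|\epsilon|}f(X^\epsilon).
\end{equation}

\begin{Theorem}\label{thm:B}
In the setting of Theorem~\ref{thm:A}, let $f\in G([n])$.
\begin{enumerate}[label=(\alph*)]
\item With $C=C(n,L)$ one has
\[
8^{-n}\,\|\square f\|\le\dist(f,\Loc)\le C\,\|\square f\| .
\]
An approximation within $C\|\square f\|$ is given by functions $\varphi_i,\psi_i$ that belong to $G$, depend linearly on $f$, and have norm at most $C\|f\|$.
\item The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\square f=0$;
\item $f$ has a decomposition \eqref{eq:dec} on all laws with $\varphi_i,\psi_i$ in $G$;
\item $f$ is local.
\end{enumerate}
For continuous $f$ they are also equivalent to
\begin{enumerate}[label=(\roman*),start=4]
\item $f$ has a decomposition \eqref{eq:dec} on the positive laws with arbitrary $\varphi_i,\psi_i$.
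\end{enumerate}
\end{enumerate}
\end{Theorem}

In particular $H^n(S,G)$ is a Banach space, whose quotient norm is equivalent to $\|\square f\|$. One can therefore ask how large the moment classes are and how much of this space they fill. Let $\ev(g)$ be the moment attached to a polynomial $g\in\Sym^mV$ in formal logarithms, and let $R_m$ be the space of local polynomials (see \S\ref{ssec:mom}). A \emph{relabeling} is a permutation of the letters within each alphabet.

\begin{Theorem}\label{thm:C}
Let $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For $g\in\Sym^mV\setminus R_m$ there are $c,c'>0$, depending only on $n$ and $g$, such that for all alphabet sizes $q_i\ge2$
\[
c\,(\log q_{\min})^m\le\dist(\ev(g),\Loc)\le c'\,(\log q_{\max})^m .
\]
\item The moment classes of all orders span a dense subspace of the relabeling-invariant part of $H^n(S,\FF_c)$ if and only if all alphabets are binary.
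\end{enumerate}
\end{Theorem}

These results treat the first open question of \cite{LKS} with continuous coefficients in place of measurable ones. We do not compute the cohomology with unbounded measurable coefficients, and we do not consider structures other than the Boolean one.

Earlier work on boundedness and stability concerns degree one. The characterization of entropy under a boundedness assumption goes back to Diderrich \cite{Di}. For two binary variables, Theorem~\ref{thm:A}(c) is a version of Sz\'ekelyhidi's stability question for the fundamental equation of information \cite{Sz}; the analogous question for exponents $\alpha\ne1$ was answered by Maksa and Gselmann \cite{Ma,Gs,GM}. Our subject is the higher degrees and the uniformity in the alphabets. In group cohomology, the link between such estimates and injectivity of the comparison map is due to Matsumoto and Morita \cite{MM}. For binary alphabets our differential has the form of the one in the cubical construction of Eilenberg and Mac Lane \cite{EM1}. Exactness with bounds for complexes of that kind, with other norms and for another purpose, appears in the work of Clausen and Scholze \cite{CS}.

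\paragraph{Idea of the proof.} We cut each joint outcome into small tiles of equal mass, and adjoin the variable that names the tile. Given this variable all the others are constant, except on a small remainder, so adjoining it almost contracts the complex. Marginals and conditional laws are tiled differently, and chains of nested tilings correct for this. Apart from the remainder, the only surviving term comes from subdividing one tile into smaller ones. It accounts for entropy in degree one and vanishes by antisymmetry in higher degrees. The number of tiles is polynomial in the alphabet size, so a tile can be named by a word of bounded length. This makes the estimates uniform.

\paragraph{Organization.} Section~\ref{sec:facts} fixes the notation and states what we take from \cite{LKS}. Section~\ref{sec:cx} defines two auxiliary complexes. Section~\ref{sec:con} constructs a bounded contraction. Section~\ref{sec:cons} proves the three theorems, and Section~\ref{sec:open} collects open questions.

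\section{Notation and known facts}\label{sec:facts}

The objects of $S$ are the subsets $A\subseteq[n]=\{1,\dots,n\}$. A module $G$ consists of vector spaces $G(A)$, commuting idempotents $b_i$ ($i\in A$) on $G(A)$, and functorial maps $\iota:G(A')\to G(A)$ for $A'\subseteq A$ that commute with the $b_i$, $i\in A'$. One sets $H^k(S,G)=\Ext^k(\R_S,G)$, where every $b_i$ acts on the constant module $\R_S$ as the identity. We write $e_i=1-b_i$ and $\tilde e_A=\prod_{i\in A}e_i$, and $\iota_i$ for the map that adds the index $i$.

\subsection{Functions of measures}
We extend a function $f$ of laws on a finite set to all nonnegative measures $x$ by
\[
f(x)=|x|\,f(x/|x|),\qquad f(0)=0,
\]
where $|x|$ is the total mass. Then $|f(x)|\le\|f\|\,|x|$, and the extension of a continuous function is continuous. In the functional modules, $G(A)$ consists of functions of laws on $\prod_{i\in A}\cX_i$, the map $\iota$ is composition with the marginal, and
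\begin{equation}\label{eq:b}
(b_if)(x)=\sum_af(x\cdot1_{X_i=a}).
\end{equation}
These operators have norm at most one and preserve each of our four classes of functions.

If $Z_1,\dots,Z_k$ are variables on a measure space of finite mass, $f(Z_1,\dots,Z_k)$ denotes the value of $f$ on their joint measure. For a further finite variable $W$, we write $f(Z_1,\dots,Z_k\mid W)$ for the sum of the values obtained by restricting the measure to the sets $\{W=w\}$.

\subsection{Cohomology}
The next statement is due to the authors of \cite{LKS}. We include a proof because it is short.

\begin{Proposition}[reduced complex, {\cite[Propositions 2.1 and 2.2]{LKS}}]\label{prop:red}
Naturally in $G$, the groups $H^k(S,G)$ are the cohomology of
\[
\tilde C^k(G)=\bigoplus_{|A|=k}\tilde e_AG(A),\qquad(\delta u)_A=\sum_j(-1)^{j-1}e_{a_j}\iota_{a_j}u_{A\setminus a_j},
\]
where $A=\{a_1<a_2<\cdots\}$. Moreover $f\mapsto\tilde e_{[n]}f$ identifies $H^n(S,G)$ with the quotient of $G([n])$ by $\sum_ib_iG([n])+\sum_i\iota_iG([n]\setminus i)$.
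\end{Proposition}
\begin{proof}
The algebra acting on $G(B)$ is $\mathbf A_B=\bigotimes_{i\in B}(\R b_i\oplus\R e_i)$. The exact functor $G\mapsto\tilde e_AG(A)$ is represented by the projective module whose value at $B$ is $\mathbf A_B\tilde e_A$ if $A\subseteq B$ and $0$ otherwise. The signed inclusions make these modules into a complex. At $B$ this complex is the tensor product over $i\in B$ of the inclusions $\R e_i\to\R b_i\oplus\R e_i$. Hence it resolves $\R_S$. The last assertion follows because the kernel of $\tilde e_{[n]}$ is $\sum_ib_iG([n])$.
\end{proof}

For the functional modules, $\tilde C^0=\R$ and $\delta=0$ on $\tilde C^0$.

\subsection{Moments}\label{ssec:mom}
Let $V_A$ have the basis $\lambda_T$, $\varnothing\ne T\subseteq A$, and let $V=V_{[n]}$. The rule $b_i\lambda_T=\lambda_{T\cup i}-\lambda_i$ defines ring endomorphisms of $\Sym V$. Put
\[
R_m=\sum_ib_i\Sym^mV+\sum_i\Sym^mV_{[n]\setminus i},\qquad
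\ev(g)(P)=\EE_P\,g\big((-\log P_T(X_T))_T\big).
\]

\begin{Theorem}[{\cite[Corollary 1.2 and Lemma 3.4]{LKS}}]\label{thm:LKS}
Let $n\ge2$, $q_i\ge2$, $m\ge1$ and $g\in\Sym^mV$. The function $\ev(g)$ is continuous on the closed simplex, and it is local if and only if $g\in R_m$.
\end{Theorem}

This theorem is used only in the proof of Theorem~\ref{thm:C}.

\section{Complexes of functions of the law}\label{sec:cx}

A function of several variables is \emph{normalized} if it vanishes whenever one of the variables is constant almost everywhere. By \eqref{eq:b} this says that all the $b_i$ annihilate it. Equivalently, it is fixed by the product $\tilde e$ of all the $e_i$. A linear operator on bounded functions is \emph{admissible} if it sends Borel functions to Borel functions and continuous functions to continuous functions.

\begin{Lemma}\label{lem:box}
The operator $\square$ is admissible, $\|\square\|\le8^n$, and $\square f=\square\tilde e_{[n]}f$. It annihilates every local function, bounded or not.
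\end{Lemma}
\begin{proof}
Formula \eqref{eq:box} has $2n$ factors of norm at most $2$ and $2^n$ summands. We have $(b_if)(X^\epsilon)=b_i^{\epsilon_i}\big(f(X^\epsilon)\big)$, and $1-b_i^{\epsilon_i}$ annihilates this function. So $\square b_i=0$, which also gives $\square=\square\tilde e_{[n]}$. If $f=\iota_i\psi$, then $f(X^\epsilon)$ does not depend on $\epsilon_i$ and the alternating sum vanishes.
\end{proof}

\begin{Definition}[the extended complex]
Let $\cB^k=\tilde C^k(\FF_b)$ for $0\le k\le n$. Let $\cB^{n+1}$ be the space of bounded normalized functions of the $2n$ variables $X_i^0,X_i^1$, and let $\delta=\square$ on $\cB^n$. By Lemma~\ref{lem:box} this is a complex. We write $\cB_M$ for this complex when every alphabet is $[M]$.
\end{Definition}

\begin{Definition}[the alternating complex]
Let $\cA_M^k$ be the space of bounded normalized functions of $k$ variables with values in $[M]$ that are invariant under relabelings and change sign when two variables are exchanged. Its differential is
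\begin{equation}\label{eq:delta}
(\delta f)(Z_1,\dots,Z_{k+1})=\sum_{j=1}^{k+1}(-1)^{j-1}\Big(f(\dots,\widehat Z_j,\dots)-f(\dots,\widehat Z_j,\dots\mid Z_j)\Big),
\end{equation}
that is, $\delta=\sum_j(-1)^{j-1}e_j\iota_j$.
\end{Definition}

An element of $\cA_M^k$ can be evaluated on any $k$ partitions of a measure space of finite mass into at most $M$ blocks each. The value is zero if one partition is trivial or if two of them coincide.

Formula \eqref{eq:delta} makes sense for any function of measures on $[M]^k$ that vanishes at $0$. On functions of laws, let $\mathsf P$ be the operator $\tilde e$, followed by the average over relabelings and by the signed average over permutations of the variables. The first two steps commute with each $e_j\iota_j$. The third commutes with $\delta$, as it does for ordinary simplicial cochains. Thus
\begin{equation}\label{eq:P}
\mathsf P\text{ is an admissible projection onto }\cA_M^k,\qquad\mathsf P\delta=\delta\mathsf P,\qquad\|\mathsf P\|\le2^k .
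\end{equation}

\section{A bounded contraction}\label{sec:con}

\begin{Proposition}[contraction of the extended complex]\label{prop:K}
Let $n\ge2$. There are admissible operators $K:\cB^k\to\cB^{k-1}$, $2\le k\le n+1$, with norms bounded in terms of $n$ and $L$, such that
\[
\delta K+K\delta=1\quad\text{on }\cB^k,\qquad2\le k\le n .
\]
The space of cocycles in $\cB^1$ has dimension at most one.
\end{Proposition}

\paragraph{Plan.} We show that the identity of $\cB$ is homotopic to an operator of norm at most $\frac12$ in degrees $\ge2$, and then sum a geometric series.
\begin{enumerate}
\item[(1)] \emph{Tilings.} Measures equipped with chains of tilings form a complex with an explicit contraction (\S\ref{ssec:til}).
\item[(2)] \emph{An approximate homotopy.} By reading tilings as variables, we show that the restriction of alternating cochains from a large alphabet to a small one is homotopic to a small operator (\S\ref{ssec:hom}).
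\item[(3)] \emph{Comparison.} Up to a homotopy of controlled norm, the identity of $\cB_M$ factors through $\cA_M$ (\S\ref{ssec:comp}).
\item[(4)] \emph{Coding.} Cochains extend to the large alphabet when its letters are spelled as words (\S\ref{ssec:code}).
\end{enumerate}

\paragraph{Notation used in this section.} Put $q=q_{\max}$, let $Q\ge q$ be an integer, and let $M=Q^2$. We regard $\cX_i\subseteq[q]\subseteq[M]$. The restriction $\cA_M\to\cA_q$ is denoted by $r$, and the restriction from $\cB_M$ or $\cB_q$ to $\cB$ by $\res$; both commute with $\delta$. For a measure $x$ on $[q]^k$, let $\pi_ix$ be its sum over the $i$-th coordinate and $\sigma_{i,a}x$ its slice $\{c_i=a\}$. These measures on $[q]^{k-1}$ are the \emph{faces} of $x$. Finally, $U_Q$ is the uniform law on $Q$ letters.

\subsection{Tilings}\label{ssec:til}
Fix $\theta\in\R/\Z$ and put $\Gamma=Q^{\theta+\Z}$. For a nonzero measure $x$ on $[q]^k$, $k\ge0$, let $\eta(x)$ be the unique element of $\Gamma$ with
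\begin{equation}\label{eq:eta}
|x|/Q^2<\eta(x)\le|x|/Q .
\end{equation}
A \emph{tiling} of $x$ is a pair $\tau=(\eta,\mu)$, where $\eta\in\Gamma$, $\eta\ge\eta(x)$, and $\mu$ is a measure with $0\le\mu\le x$ whose coordinates are integer multiples of $\eta$. We order tilings by
\[
(\eta,\mu)\ge(\eta',\mu')\iff\eta\le\eta'\text{ and }\mu\ge\mu' .
\]
Every allowed $\eta$ is an integer multiple of $\eta(x)$. Hence there is a greatest tiling,
\[
\tau(x)=\big(\eta(x),\ \eta(x)\lfloor x/\eta(x)\rfloor\big),
\]
where the integer part is taken in each coordinate. If $Fx\ne0$ is a face of $x$, then $\eta(Fx)\le\eta(x)$. So $(\eta,\mu)\mapsto(\eta,F\mu)$ is an order-preserving map from tilings of $x$ to tilings of $Fx$.

For $k,p\ge0$ let $\cD_{k,p}$ be the real vector space with basis the symbols $\langle x;\tau_1,\dots,\tau_p\rangle$, where $x\ne0$ is a measure on $[q]^k$ and $\tau_1\ge\dots\ge\tau_p$ are tilings of $x$. We write $\tau_j=(\eta_j,\mu_j)$. A symbol with $x=0$ is read as zero. Faces act on $x$ and on the tilings together. On $\cD_{k,p}$ define
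\begin{align*}
d'\langle x;\tau_1,\dots,\tau_p\rangle&=\sum_{j=1}^p(-1)^{j-1}\langle x;\tau_1,\dots,\widehat\tau_j,\dots,\tau_p\rangle,\\
d''&=\sum_{i=1}^k(-1)^{p+i-1}\Big(\pi_i-\sum_a\sigma_{i,a}\Big),\\
s\langle x;\tau_1,\dots,\tau_p\rangle&=\langle x;\tau(x),\tau_1,\dots,\tau_p\rangle .
\end{align*}
Faces in different coordinates commute with each other and with the omission of tilings. Therefore $d'^2=d''^2=d'd''+d''d'=0$. Also $d's+sd'=1$, including the case $p=0$. Put $d=d'+d''$ and
\[
\Sigma=\sum_{j\ge0}(-sd'')^js=(1+sd'')^{-1}s=s(1+d''s)^{-1}.
\]
The series is finite on each symbol, because $d''$ lowers $k$.

We use two weighted $\ell^1$ seminorms. For the \emph{mass} $\|z\|$, a symbol has weight $|x|$. For the \emph{uncovered mass} $w(z)$, defined when $p\ge1$, it has weight $|x-\mu_p|$.

\begin{Lemma}\label{lem:Sigma}
One has $d\Sigma+\Sigma d=1$. For $x$ on $[q]^k$, with $\gamma_k=1+2k+\dots+(2k)^k$,
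\[
\|\Sigma\langle x\rangle\|\le\gamma_k|x|,\qquad w(\Sigma\langle x\rangle)\le\gamma_k\,q^kQ^{-1}|x| .
\]
\end{Lemma}
\begin{proof}
The first assertion is an instance of the perturbation lemma (see \cite{Cr}). Directly, since $d''d+dd''=0$,
\[
(1+sd'')(d\Sigma+\Sigma d)(1+d''s)=(1+sd'')ds+sd(1+d''s)=ds+sd ,
\]
and the right side equals $1+d''s+sd''=(1+sd'')(1+d''s)$.

Every nonnegative measure $y$ satisfies $|\pi_iy|=|y|=\sum_a|\sigma_{i,a}y|$. Taking $y=x$ and $y=x-\mu_p$, we see that $d''$ multiplies each seminorm by at most $2k$. The operator $s$ preserves the mass, and it preserves $w$ when $p\ge1$. Finally $w(s\langle x\rangle)\le q^k\eta(x)\le q^k|x|/Q$.
\end{proof}

\subsection{An approximate homotopy}\label{ssec:hom}
We realize a symbol $\langle x;\tau_1,\dots,\tau_p\rangle\in\cD_{k,p}$ on the space $\bigsqcup_{c\in[q]^k}\{c\}\times[0,x_c)$ with Lebesgue measure. Let $X_i(c,t)=c_i$. Let $Y_j$ be the partition whose blocks are the \emph{tiles}
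\[
\{c\}\times[l\eta_j,(l+1)\eta_j),\qquad c\in[q]^k,\quad 0\le l<\mu_{j,c}/\eta_j ,
\]
together with one more block, the \emph{remainder}, which consists of all other points. By \eqref{eq:eta} there are fewer than $Q^2$ tiles, so $Y_j$ has at most $M$ blocks. For $f\in\cA_M^{k+p}$ put
\[
\widehat f\,\langle x;\tau_1,\dots,\tau_p\rangle=f(Y_1,\dots,Y_p,X_1,\dots,X_k).
\]
For $f\in\cA_M^{k+p-1}$ put
\[
\Err_f\langle x;\tau_1,\dots,\tau_p\rangle=\sum_{j=1}^p(-1)^{j-1}f(Y_1,\dots,\widehat Y_j,\dots,Y_p,X_1,\dots,X_k\mid Y_j).
\]
Both are extended linearly.

\begin{Lemma}\label{lem:real}
Let $f\in\cA_M^\ell$ and $z\in\cD_{k,p}$, where $k+p=\ell+1$ and $p\ge1$.
\begin{enumerate}[label=(\alph*)]
\item $\widehat f(dz)=\widehat{\delta f}(z)+\Err_f(z)$.
\item If $\ell\ge2$, or if $\ell=1$ and $f(U_Q)=0$, then $|\Err_f(z)|\le(\ell+1)\,\|f\|\,w(z)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We may assume that $z$ is a symbol.

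(a) Expand $\delta f(Y_1,\dots,Y_p,X_1,\dots,X_k)$ by \eqref{eq:delta}. The terms that omit a $Y_j$ give $\widehat f(d'z)$. The terms that condition on a $Y_j$ give $-\Err_f(z)$. Restriction to $\{X_i=a\}$ gives the realization of $\sigma_{i,a}z$. It remains to show that omitting $X_i$ gives the same joint measure as the realization of $\pi_iz$, up to renaming the tiles.

Put $\mu_0=x$ and $\mu_{p+1}=0$. Each cell $c$ is divided into the layers $[\mu_{j+1,c},\mu_{j,c})$, $0\le j\le p$. Layer $j$ lies in the remainder of $Y_l$ for all $l>j$. If $j\ge1$, it consists of $(\mu_{j,c}-\mu_{j+1,c})/\eta_j$ tiles of $Y_j$. Each of these is split into $\eta_j/\eta_{j-1}$ tiles of $Y_{j-1}$, and so on down to $Y_1$. Hence, up to the names of the tiles, the joint measure is determined by the $\eta_j$ and by the masses of the layers in each cell. When $X_i$ is omitted, cells are merged, distinct tiles stay distinct, and the masses of corresponding layers add. The result is the structure given by $\pi_iz$.

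(b) The remainder of $Y_j$ has mass $|x-\mu_j|\le w(z)$. So the remainders contribute at most $p\,\|f\|\,w(z)$ in total. We show that each tile of $Y_j$ contributes zero.

On such a tile all the $X_i$, and all the $Y_l$ with $l>j$, are constant. Since $f$ is normalized, only the case $k=0$, $j=p=\ell+1$ is left. The existence of the tile gives $\eta_p\le|x|<Q^2\eta(x)$. Therefore
\[
\eta(x)\le\eta_1\le\dots\le\eta_p\le Q\,\eta(x).
\]
On the tile, each of $Y_1,\dots,Y_\ell$ is thus either trivial or the partition into $Q$ equal subintervals. If $\ell\ge2$, one of them is trivial or two of them coincide, and $f$ vanishes. If $\ell=1$, the value is $0$ or $\eta_pf(U_Q)$.
\end{proof}

\begin{Proposition}[approximate homotopy]\label{prop:h}
There are admissible operators $h:\cA_M^{k+1}\to\cA_q^k$, $k\ge0$, and constants $c_k$ depending only on $k$, with $\|h\|\le c_k$ and with the following property. The cochain map $E=r-\delta h-h\delta$ satisfies
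\[
\|Ef\|\le c_k\,q^kQ^{-1}\|f\|
\]
for all $f\in\cA_M^k$ if $k\ge2$, and for those with $f(U_Q)=0$ if $k=1$.
\end{Proposition}
\begin{proof}
\emph{Step 1: fixed $\theta$.} For $f\in\cA_M^{k+1}$ and $x$ on $[q]^k$ put $(h_\theta f)(x)=\widehat f(\Sigma\langle x\rangle)$. Then $|h_\theta f(x)|\le\gamma_k\|f\|\,|x|$. Now let $f\in\cA_M^k$, $k\ge1$, and apply $\widehat f$ to $\langle x\rangle=\Sigma d\langle x\rangle+d\Sigma\langle x\rangle$. By Lemma~\ref{lem:real}(a),
\begin{equation}\label{eq:theta}
f(x)=(\delta h_\theta f)(x)+(h_\theta\delta f)(x)+\Err_f(\Sigma\langle x\rangle).
\end{equation}
In the stated cases, Lemmas~\ref{lem:Sigma} and \ref{lem:real}(b) bound the last term by $(k+1)\gamma_kq^kQ^{-1}\|f\|\,|x|$.

\emph{Step 2: averaging over $\theta$.} The function $h_\theta f$ need not be homogeneous. However, scaling $x$ and $\Gamma$ together gives
\[
(h_{\theta+\log_Qt}f)(tx)=t\,(h_\theta f)(x),\qquad t>0 .
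\]
Let $\mathfrak m$ be a translation-invariant mean on all bounded functions on $\R/\Z$ that extends the Lebesgue integral \cite{Ba}. Such a mean is obtained by applying the Markov--Kakutani theorem to the set of norm-one extensions of the integral. Put $(\bar hf)(x)=\mathfrak m\big(\theta\mapsto h_\theta f(x)\big)$. This function is homogeneous, so it is a bounded function of the law. Put $h=\mathsf P\bar h$, where $\mathsf P$ is the projection \eqref{eq:P} onto $\cA_q$.

At each point $\delta$ is a finite combination of evaluations, so it commutes with $\mathfrak m$. Apply $\mathfrak m$ and then $\mathsf P$ to \eqref{eq:theta}. Since $\mathsf Prf=rf$, we obtain both estimates with $c_k=2^k(k+1)\gamma_k$.

\emph{Step 3: regularity.} The value $h_\theta f(x)$ is a finite signed sum, over sequences of face maps $F_1,\dots,F_j$, of terms $\widehat f\,\langle y;\tau_1,\dots,\tau_{j+1}\rangle$. Here $y=F_j\cdots F_1x$, and the tilings are the images of the greatest tilings of the intermediate faces. The set of pairs $(\theta,x)$, $0\le\theta<1$, splits into countably many Borel sets on which the vanishing faces, the integer exponents of the scales and the numbers of tiles are fixed. On each of these sets the joint measures of the realizations are continuous in $(\theta,x)$. So if $f$ is Borel, then $h_\theta f(x)$ is jointly Borel, and $\bar hf=\int_0^1h_\theta f\,d\theta$ is Borel.

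Let $f$ be continuous and let $x^{(\nu)}\to x$. Discard the countably many $\theta$ for which a positive sum of coordinates of $x$ is an integer multiple of an element of $\Gamma$. Fix any other $\theta$ and one sequence of faces. If the final face $y$ of $x$ is zero, the term at $x^{(\nu)}$ is at most $\|f\|\,|y^{(\nu)}|$ in absolute value and tends to zero. Otherwise every intermediate face $y'$ of $x$ is nonzero. By the choice of $\theta$, both $\eta(y')$ and $\lfloor y'/\eta(y')\rfloor$ are constant near $x$ in the nonnegative orthant; this includes the zero coordinates of $y'$. The tilings are thus eventually constant, and only the masses of layer $0$ vary, continuously. Hence $h_\theta f(x^{(\nu)})\to h_\theta f(x)$. By dominated convergence $\bar hf$ is continuous.
\end{proof}

\subsection{Comparison with alternating cochains}\label{ssec:comp}
Define $\beta_M:\cA_M^k\to\cB_M^k$ by
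\begin{align*}
(\beta_Mf)_A&=f(X_{a_1},\dots,X_{a_k})&&(k\le n),\\
\beta_Mf&=\tilde e\sum_{\epsilon\in\{0,1\}^n}(-1)^{|\epsilon|}f(X_1^0,X^\epsilon)&&(k=n+1).
\end{align*}
The same formulas define $\beta_q$, and $\res\beta_M=\res\beta_q\,r$.

\begin{Lemma}\label{lem:comp}
For every integer $M\ge2$, the operator $\beta_M$ is a cochain map in degrees $\le n+1$. There are a cochain map $\alpha:\cB_M\to\cA_M$ in degrees $\le n+1$ and operators $t:\cB_M^{k+1}\to\cB_M^k$, $0\le k\le n$, such that
\[
1-\beta_M\alpha=\delta t+t\delta\quad\text{in degrees}\le n .
\]
The operators $\beta_M,\alpha,t$ are admissible, and their norms are bounded in terms of $n$ alone.
\end{Lemma}
\begin{proof}
We use the method of acyclic models \cite{EM2} and keep track of norms.

\emph{Step 1: a functor.} Let $\fS$ be the symmetric group of $[M]$. Consider the category of free $\fS$-sets $J=\fS\times B$, with $B$ finite, and equivariant maps. Let $N(J)$ be the space of bounded normalized functions of variables $X_j\in[M]$, $j\in B$. For $z=(g,j)\in J$ put $X_z=g\circ X_j$. A morphism $\phi:\fS\times B\to\fS\times B'$ is a tuple $(z_j)_{j\in B}$ of elements of $\fS\times B'$. Let it act by
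\[
N(\phi)f=\tilde e_{B'}\,f\big((X_{z_j})_{j\in B}\big).
\]
Substitution turns conditioning on $X_j$ into conditioning on $X_{z_j}$, which is one of the operators $b_{j'}$, $j'\in B'$. Since $\tilde e_{B'}e_{j'}=\tilde e_{B'}$, the rule $N$ is a functor. Each $N(\phi)$ is admissible and has norm at most $2^{|B'|}$.

The functor $T_B(J)=\R[J^B]$ is the linear span of the functor represented by $\fS\times B$. By the Yoneda lemma, $\Nat(T_B,N)=N(\fS\times B)$, and a natural map $T_{B'}\to T_B$ is an element $\zeta\in T_B(\fS\times B')$. This map has $\ell^1$ operator norm at most $\|\zeta\|_1$ on every $J$. It induces an admissible operator $N(\fS\times B)\to N(\fS\times B')$ of norm at most $2^{|B'|}\|\zeta\|_1$.

\emph{Step 2: two complexes of functors.} For $k\le n$ let $\cP_k=\bigoplus_{A\subseteq[n],\,|A|=k}T_A$. Give it the differential $\partial$ of the $n$-th tensor power of the augmentation complex $\R[J]\to\R$. Add the term $\cP_{n+1}=T_{[n]\times\{0,1\}}$, with
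\[
\partial(z_1^0,z_1^1,\dots,z_n^0,z_n^1)=(z_1^0-z_1^1)\otimes\dots\otimes(z_n^0-z_n^1).
\]
Then $\Nat(\cP,N)=\cB_M$.

Let $\cW_k(J)=\bigwedge^k\R[J/\fS]$, with the usual simplicial boundary and $\ell^1$ norm, and write $\bar z$ for the orbit of $z$. The projection $T_{[k]}\to\cW_k$, $(z_j)\mapsto\bigwedge_j\bar z_j$, has a natural section: average over all representatives of the orbits and, with signs, over all orders. Both maps have norm at most one. We have $\Nat(\cW,N)=\cA_M$.

Define $\mathsf b:\cP\to\cW$ by $(z_a)_{a\in A}\mapsto\bigwedge_{a\in A}\bar z_a$ in degrees $\le n$, and by $(z_i^0,z_i^1)_i\mapsto\bar z_1^0\wedge\bigwedge_i(\bar z_i^0-\bar z_i^1)$ in degree $n+1$. This is a chain map, because $\bigwedge_i(\bar z_i^0-\bar z_i^1)$ is a cycle. It induces $\beta_M$.

\emph{Step 3: filling cycles.} Let $J\ne\varnothing$ and fix $o\in J$. On the complex $\R[J]\to\R$, let $\mathsf s$ send $1\in\R$ to $o$. Let $\mathsf p(z)=z-o$ for $z\in J$, and $\mathsf p=0$ on $\R$. Then $1-\mathsf p=\partial\mathsf s+\mathsf s\partial$. On the tensor power, the operator
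\[
\sum_{i=1}^n\mathsf p^{\otimes(i-1)}\otimes\mathsf s\otimes1^{\otimes(n-i)}
\]
has norm less than $2^n$ and is a homotopy between $1$ and $\mathsf p^{\otimes n}$. The map $\mathsf p^{\otimes n}$ vanishes below degree $n$, and it sends $(z_1,\dots,z_n)$ to $\partial(z_1,o,\dots,z_n,o)$. Hence every cycle $\zeta\in\cP_k(J)$, $0\le k\le n$, is the boundary of a chain of norm at most $2^n\|\zeta\|_1$.

\emph{Step 4: induction.} We construct a natural chain map $\mathsf a:\cW\to\cP$ in degrees $\le n+1$, starting from the identity of $\cW_0=\cP_0=\R$. Suppose that it is defined below degree $k\ge1$. The composite of the projection $T_{[k]}\to\cW_k$ with $\mathsf a\partial$ is given by a cycle in $\cP_{k-1}(\fS\times[k])$. Fill this cycle by Step~3. The filling gives a natural map $T_{[k]}\to\cP_k$, and its composite with the section is $\mathsf a$ in degree $k$.

Next we construct $\mathsf t:\cP_k\to\cP_{k+1}$, $k\le n$, with $1-\mathsf a\mathsf b=\partial\mathsf t+\mathsf t\partial$. Put $\mathsf t=0$ in degree zero. For $1\le k\le n$, the restriction of $1-\mathsf a\mathsf b-\mathsf t\partial$ to a summand $T_A$ is given by a cycle in $\cP_k(\fS\times A)$. A filling of this cycle defines $\mathsf t$ on $T_A$.

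All norms in these inductions are bounded in terms of $n$. Applying $\Nat(\,\cdot\,,N)$ to $\mathsf a$ and $\mathsf t$ gives $\alpha$ and $t$.
\end{proof}

\subsection{Enlarging the alphabets}\label{ssec:code}
\begin{Lemma}\label{lem:code}
Let $D$ be an integer with $q_{\min}^D\ge M$. There is an admissible cochain map $\rho:\cB\to\cB_M$ with $\res\rho=1$ and $\|\rho\|\le D^{2n}$.
\end{Lemma}
\begin{proof}
For each $i$ choose an injective code $(\omega_1,\dots,\omega_D):[M]\to\cX_i^D$ that sends each $a\in\cX_i$ to $(a,\dots,a)$. Extend a function $f$ in an argument with alphabet $\cX_i$ by
\[
(\rho_if)(\dots,Z,\dots)=\sum_{l=1}^Df(\dots,\omega_lZ,\dots\mid\omega_1Z,\dots,\omega_{l-1}Z).
\]
Let $\rho$ perform this extension in every argument, with the same code for $X_i$, $X_i^0$ and $X_i^1$. Each $\rho_i$ is admissible, has norm at most $D$, and preserves normalization. If $Z$ takes values in $\cX_i$, the terms with $l\ge2$ vanish by normalization. So $\res\rho=1$.

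Both $\rho_i$ and $e_i\iota_i$ are combinations of restrictions and push-forwards of the measure in one coordinate. Such operators commute when they act in different coordinates. In the same coordinate the sum telescopes:
\[
\rho_i(e_i\iota_iu)=\sum_{l=1}^D\big(u(\,\cdot\mid\omega_1Z,\dots,\omega_{l-1}Z)-u(\,\cdot\mid\omega_1Z,\dots,\omega_lZ)\big)=u-u(\,\cdot\mid Z).
\]
The right side is $e_i\iota_iu$ for the alphabet $[M]$. On normalized functions all differentials of $\cB$, including $\square$, are signed sums of composites of maps of the form $e_i\iota_i$. Hence $\rho\delta=\delta\rho$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Proposition~\ref{prop:K}]
Let $a\ge n+1$ be an integer, $Q=q^a$ and $D=2aL$. Then $q_{\min}^D\ge q^{2a}=M$. Define admissible operators on $\cB$ by
\[
h'=\res t\rho+\res\beta_q\,h\,\alpha\rho,\qquad E'=\res\beta_q\,E\,\alpha\rho .
\]
The operator $E'$ is a cochain map in degrees $\le n+1$. By Lemmas~\ref{lem:code} and \ref{lem:comp} and Proposition~\ref{prop:h}, in degrees $\le n$ we have
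\begin{equation}\label{eq:final}
1=\res(\beta_M\alpha+\delta t+t\delta)\rho=E'+\delta h'+h'\delta .
\end{equation}
With a constant $C_n$ depending only on $n$, we have $\|h'\|\le C_nD^{2n}$ and
\begin{equation}\label{eq:small}
\|E'u\|\le C_nD^{2n}q^{n+1-a}\|u\|\le C_n(2aL)^{2n}\,2^{n+1-a}\|u\| .
\end{equation}
The last estimate holds for $u\in\cB^k$ with $2\le k\le n+1$, and for $u\in\cB^1$ with $(\alpha\rho u)(U_Q)=0$. Choose $a=a(n,L)$ so that the factor on the right is at most $\frac12$.

In degrees $2,\dots,n+1$ the operator $(1-E')^{-1}=\sum_jE'^j$ has norm at most $2$ and commutes with $\delta$. It is admissible, since the series converges uniformly. By \eqref{eq:final}, the operator $K=h'(1-E')^{-1}$ has the required properties.

Finally let $u\in\cB^1$ be a cocycle. As $\delta=0$ on $\cB^0$, formula \eqref{eq:final} gives $u=E'u$. By \eqref{eq:small}, $u=0$ as soon as the single number $(\alpha\rho u)(U_Q)$ vanishes.
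\end{proof}

\begin{Remark}
(1) The invariant mean is needed only for functions that are not Borel. For $\FF_{bm}$ and $\FF_c$ it is an ordinary integral.
(2) The restriction to degrees $\ge2$ enters only through Lemma~\ref{lem:real}(b), and it is necessary. For the same reason Theorem~\ref{thm:B} fails for $n=1$. In that case entropy satisfies $\square f=0$ by the symmetry of mutual information, while the local functions are affine.
\end{Remark}

\section{All degrees; the top degree; moments}\label{sec:cons}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
(a) In degrees $0$ and $1$ there are no nonzero coboundaries, and above degree $n$ the groups vanish. Let $2\le k\le n$, and let $f\in\tilde C^k(G)$ be the coboundary of an arbitrary cochain. Then $f$ is a cocycle of $\cB$; for $k=n$ this is Lemma~\ref{lem:box}. So $f=\delta Kf$, and $Kf\in\tilde C^{k-1}(G)$ because $K$ is admissible.

(b) The same formula applies to every cocycle of $\tilde C^k(G)$ with $2\le k\le n-1$. The entropies of the single variables form a nonzero continuous cocycle of degree one. By Proposition~\ref{prop:K} it spans the bounded cocycles.

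(c) As in (a), $\delta u=\delta K\delta u$. Take $v=u-K\delta u$.
\end{proof}

\begin{Proposition}[unequal alphabets]\label{prop:sharp}
For $n=2$, any constant in Theorem~\ref{thm:A}(c) satisfies $C\ge\log\lfloor q_1/2\rfloor/\log q_2$.
\end{Proposition}
\begin{proof}
Choose disjoint sets $A_\pm\subseteq\cX_1$ of size $\lfloor q_1/2\rfloor$, and signs $\epsilon_a$ equal to $\pm1$ on $A_\pm$. Put $u_1(P)=-\sum_a\epsilon_aP(a)\log P(a)$ and $u_2=0$. In terms of the Kullback--Leibler divergence,
\[
|\delta u(P)|=\Big|\sum_a\epsilon_aP_1(a)\,D_{\mathrm{KL}}\big((P|_{X_1=a})_2\,\big\|\,P_2\big)\Big|\le I(X_1;X_2)\le\log q_2 .
\]
Let $v$ be any cocycle. Apply the cocycle equation with $X_1$ uniform on a set $A$ of $j\ge2$ letters, and with $X_2$ the indicator of a letter $a\in A$, coded by two fixed letters of $\cX_2$. Writing $U_A$ for the uniform law on $A$, we get
\[
v_1(U_A)=v_2(1/j,1-1/j)+(1-1/j)\,v_1(U_{A\setminus a}).
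\]
By induction $v_1(U_A)$ depends only on $|A|$. But $u_1(U_{A_\pm})=\pm\log\lfloor q_1/2\rfloor$. Hence $\|u-v\|\ge\log\lfloor q_1/2\rfloor$.
\end{proof}

\subsection{The top degree}
\begin{proof}[Proof of Theorem~\ref{thm:B}]
(a) The lower bound follows from Lemma~\ref{lem:box}. For the upper bound put $u=K\tilde e_{[n]}f$. Proposition~\ref{prop:K} gives $\tilde e_{[n]}f=\delta u+K\square f$. Since $1-\tilde e_{[n]}=\sum_ib_ie_1\cdots e_{i-1}$, we obtain
\[
f=\sum_ib_i\varphi_i+\sum_i\iota_i\psi_i+K\square f,\qquad
\psi_i=(-1)^{i-1}u_{[n]\setminus i},\quad\varphi_i=e_1\cdots e_{i-1}f-\iota_i\psi_i .
\]
These functions have the stated properties.

(b) Part (a) gives (i)$\Rightarrow$(ii), and Lemma~\ref{lem:box} gives (iii)$\Rightarrow$(i). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are trivial. For (iv)$\Rightarrow$(i) we use translates of a finite relation, as in \cite[Proposition~4.3]{LKS}. By (iv), on positive measures $f$ is a sum of functions $u\circ F$, where $F$ runs through the maps $\pi_i$ and $\sigma_{i,a}$.

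Through \eqref{eq:b}, formula \eqref{eq:box} defines $\square\phi$ for every function $\phi$ of nonnegative measures with $\phi(0)=0$, homogeneous or not. Its value at a fixed joint law is a finite sum $\sum_lw_l\phi(x_l)$. By adding a term with $x_l=0$ we arrange that $\sum_lw_l=0$.

If $u(0)=0$, then $u\circ\sigma_{i,a}$ is fixed by $b_i$, and $u\circ\pi_i$ does not involve $X_i$. The proof of Lemma~\ref{lem:box} shows that the sum vanishes on both. It also vanishes on constants, hence on every function $u\circ F$. Let $\mathbf 1$ be the counting measure. For $\eta>0$ the function $x\mapsto f(x+\eta\mathbf 1)$ is a sum of such functions on the whole nonnegative orthant. Therefore $\sum_lw_lf(x_l+\eta\mathbf 1)=0$. Letting $\eta\to0$ gives $\square f=0$.
\end{proof}

\subsection{Moments}
\begin{proof}[Proof of Theorem~\ref{thm:C}(a)]
All self-informations lie between $0$ and $\imath=-\log P(X_{[n]})$, and $P(\imath>n\log q_{\max}+t)\le e^{-t}$ for $t\ge0$. So $\|\ev(g)\|\le c'(\log q_{\max})^m$, which gives the upper bound. For the lower bound we take finite differences in the numbers of symbols shared by the variables.

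\emph{Step 1: coordinates.} Define a basis $\kappa_U$, $\varnothing\ne U\subseteq[n]$, of $V$ by
\[
\lambda_T=\sum_{U\cap T\ne\varnothing}\kappa_U .
\]
The $\kappa_U$ are the atoms of the information diagram \cite{Ye}, and M\"obius inversion shows that they form a basis. The space $b_iV$ is spanned by the $\kappa_U$ with $i\notin U$. The space $V_{[n]\setminus i}$ is spanned by the sums $\kappa_U+\kappa_{U\cup i}$ with $i\notin U\ne\varnothing$. Regard $g$ as a polynomial in $\kappa$.

Since $g\notin R_m$, there is a form $\Psi(\xi)$ of degree $m$ with $\Psi(\partial_\kappa)g=1$ and $\Psi(\partial_\kappa)R_m=0$. We have $\Psi(\partial_\kappa)(\xi\cdot\kappa)^m=m!\,\Psi(\xi)$. So, for each $i$, the form $\Psi$ vanishes under the substitution $\xi_U\mapsto0$ ($i\in U$), and under the substitution $\xi_U\mapsto\xi_{U\setminus i}$, where $\xi_\varnothing=0$. Expand
\[
\Psi\big((t_U-1)_U\big)=\sum_{|\kappa|\le m}w_\kappa t^\kappa ,
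\]
where $\kappa$ now runs through vectors of nonnegative integers. This polynomial vanishes under $t_U\mapsto1$ ($i\in U$) and under $t_U\mapsto t_{U\setminus i}$, where $t_\varnothing=1$. Hence
\begin{equation}\label{eq:w}
\sum_\kappa w_\kappa\phi(\kappa)=0
\end{equation}
for every function $\phi$ that depends only on $(\kappa_U)_{U\not\ni i}$, or only on $(\kappa_U+\kappa_{U\cup i})_{U\not\ni i}$. On the other hand $\sum_\kappa w_\kappa g(\kappa)=1$, because differences and derivatives of order $m$ agree on polynomials of degree $m$.

\emph{Step 2: large alphabets.} Suppose $q_{\min}\ge2^m$ and put $N=\lfloor q_{\min}^{1/m}\rfloor$. Then $N\ge2$ and $\log N\ge(\log q_{\min})/(2m)$. For $|\kappa|\le m$ take independent uniform $N$-ary symbols, $\kappa_U$ of them of type $U$. Let $X_i$ be the list of the symbols whose type contains $i$. It takes at most $N^m\le q_i$ values, so we obtain a law $P_\kappa$ on $\prod_i\cX_i$, defined up to relabeling. Its self-informations are constant, and $\ev(g)(P_\kappa)=(\log N)^mg(\kappa)$.

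Let $f$ be local. Averaging $f$ over relabelings does not increase $\|\ev(g)-f\|$, so we may assume that its $\varphi_i,\psi_i$ are invariant. Conditioning on $X_i$ fixes the symbols whose type contains $i$. Forgetting $X_i$ merges the types $U$ and $U\cup i$ and discards the type $\{i\}$. Thus $\sum_\kappa w_\kappa f(P_\kappa)=0$ by \eqref{eq:w}, and
\[
(\log N)^m=\sum_\kappa w_\kappa\big(\ev(g)-f\big)(P_\kappa)\le\|\ev(g)-f\|\sum_\kappa|w_\kappa| .
\]

\emph{Step 3: small alphabets.} If $q_{\min}<2^m$, restrict to two letters in each alphabet. Local functions restrict to local functions, so this does not increase the distance. For binary alphabets the distance is positive, by Theorems~\ref{thm:LKS} and \ref{thm:B}. It suffices to decrease $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}(b)]
The group of relabelings is finite, so invariant classes have invariant representatives.

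Let all alphabets be $\{0,1\}$. Constants are local, so it suffices to show that constants and moments span a dense subspace of the invariant continuous functions. Let $\nu$ be an invariant finite signed measure on the simplex that annihilates them; we must show that $\nu=0$. On the set $\{P(\mathbf 0)>0\}$ put $y(P)=(-\log P_T(\mathbf 0))_T$. By inclusion--exclusion, $y$ is a homeomorphism onto its image. Let $\nu'$ be the image under $y$ of the measure $P(\mathbf 0)\,d\nu(P)$.

Relabelings act transitively on the outcomes. Hence $0=\int\ev(g)\,d\nu=2^n\int g\,d\nu'$ for every polynomial $g$. Also $\int e^{\max_Ty_T}\,d|\nu'|\le\|\nu\|$, and all $y_T$ are nonnegative. So the Fourier transform of $\nu'$ is real-analytic and has zero Taylor series at the origin, which gives $\nu'=0$. Thus $\nu$ vanishes on $\{P(\mathbf 0)>0\}$, and by invariance everywhere.

Now let $q_j\ge3$ for some $j$. Consider the finitely many directions $v$ in the simplex that move mass from one outcome to another. Each summand in \eqref{eq:dec} is constant along one of them. For a term indexed by $(i,a)$, use two outcomes outside $\{X_i=a\}$; for $\psi_i$, use two outcomes that differ only in coordinate $i$. The same is true of the summand of $\ev(g)$ indexed by an outcome $c$: use two outcomes obtained from $c$ by replacing $c_j$ with two other letters.

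Take a positive law $P$ with pairwise distinct entries, and apply at $P$ the product of the difference operators with steps $\eta v$, over all these directions. For small $\eta>0$ this is a finite combination of evaluations at laws in distinct orbits of the relabelings. It is nonzero, since the real group algebra of a torsion-free abelian group has no zero divisors. It annihilates all local functions and all moments, but not all invariant continuous functions. So the moment classes do not span a dense subspace.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}[leftmargin=2em]
\item How fast do the best constants in Theorems~\ref{thm:A} and \ref{thm:B} grow with $n$? Is the linear dependence on $L$ in Proposition~\ref{prop:sharp} the true order in every degree?
\item For alphabets of size $q$, does $\dist(\ev(g),\Loc)/(\log q)^m$ converge as $q\to\infty$? A limit would be a norm on $\Sym^mV/R_m$.
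\item Does bounded information cohomology inject into the cohomology with arbitrary coefficients for every finite information structure?
\end{enumerate}

\end{document}
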